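\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tm}{\tilde m}
\newcommand{\bs}{\bar\sigma}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Semi-Decentralized Federated Edge Learning with a Near-Optimal Number of Cluster Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-decentralized federated edge learning (SD-FEEL), $D$ edge servers train a model with their clients and communicate over a sparse graph. The convergence of asynchronous SD-FEEL is measured against the total number $K$ of iterations performed by the edge clusters. We propose an algorithm whose expected squared gradient norm is $O(\Gamma L\Delta/K+\bs\sqrt{L\Delta/K})$, with no assumption on data heterogeneity. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\bs$ the average noise level of a cluster, and $\Gamma$ a transport cost of the graph. Gossip, spanning-tree and random-walk methods have a coefficient of order at least $D$ in place of $\Gamma$. We show that $\Gamma$ is always $O(D)$, is $O(\sqrt D\log D)$ on planar grids, and is $O(\sqrt D)$ on higher-dimensional grids and expanders. A lower bound for all randomized algorithms shows that the new coefficient is optimal up to a polylogarithmic factor in $D$ on every connected graph, however many local steps the clients take.
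\end{abstract}

\section{Introduction}
Federated learning fits a shared model to data that stay on the devices that collected them \cite{mcmahan}. One edge server reaches only a limited number of devices. \emph{Semi-decentralized federated edge learning} (SD-FEEL) therefore links several servers, each coordinating a cluster of clients. Every iteration of a cluster consumes device energy, wireless uplink capacity and inter-server bandwidth, so the total number $K$ of such iterations is a basic cost of training.

Sun, Shao, Mao and Zhang \cite{sun} proposed an asynchronous form of SD-FEEL for clients of unequal speed. Their main theorem bounds the average squared gradient norm by $O(1/\sqrt K)$. The bound grows with the speed ratio $H$, the maximum staleness $\delta_{\max}$, the data dissimilarity $\kappa$ and the mixing time of the servers.

Later work sharpened the analysis of asynchronous gossip \cite{ekm}, obtained near-optimal round complexity \cite{lu}, and reached optimal or near-optimal wall-clock time for heterogeneous data, both with a central server \cite{ringleader,rescaled} and on networks \cite{amelie,bandwidth}. In these methods each of the $D$ nodes works at least once for every gradient step of size $1/L$. Counted in $K$, their guarantees contain a term of order at least $DL\Delta/K$. Passing one model along a random walk does not remove this term: the variance-reduced method of \cite{even} has the hitting time, which is $\Omega(D)$, as its coefficient.

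If exact cluster gradients could be fetched from anywhere at unit cost, SPIDER \cite{spider} and PAGE \cite{page} would lower the coefficient to $\sqrt D$. On a graph, each request has to be relayed. Routing the requests of PAGE along shortest paths and retuning it gives $\sqrt{D\cdot\diam}$, which is $D^{3/4}$ on a planar grid. To our knowledge, the best possible coefficient on a given graph has not been determined.

In this paper, we determine it up to a polylogarithmic factor. Theorem~\ref{thm:up} gives the rate $O(\Gamma L\Delta/K+\bs\sqrt{L\Delta/K})$ under a subset of the assumptions of \cite{sun}. The network cost $\Gamma$ is $O(\sqrt{D\cdot\diam})$ on every graph and polynomially smaller on grids. Theorem~\ref{thm:low} gives a nearly matching lower bound under the full assumptions of \cite{sun}. The two bounds agree up to constants on rings, on grids of dimension at least three, and on expanders. Our algorithm differs from that of \cite{sun} in that clusters work on request, and our claims concern $K$ rather than wall-clock time.

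Several ingredients are borrowed. Nested variance reduction is due to \cite{snvrg}, and its binary-tree form appears in \cite{asi}. The quantity $\Gamma$ is a reweighted version of Gilbert's concave network cost \cite{gilbert}. We decompose variance by scale as in \cite{owen}, and use the ball-growing argument of \cite{awerbuch}. The lower bound builds on randomly rotated chains with smooth progress indicators \cite{carmon,arjevani}, split among distant nodes as in \cite{scaman,lu}. Our additions are a clustered sampler that controls travel cost and variance at all scales together, and a chain in which every link forces a tour of the network. On a complete graph, Theorem~\ref{thm:low} is a $\sqrt D$ bound for finite sums. That order is classical under mean-square smoothness \cite{spider,zhougu}. We recall that spreading a hidden direction over many components has also been proposed for individually smooth sums, and we claim no priority for this special case.

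Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} proves its rate, Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}
The set $\cD$ of $D\ge2$ edge servers forms a connected undirected graph. Distances are counted in hops, and $\diam$ is the diameter. Server $d$ coordinates the clients in $\mathcal C_d$. Client $i$ has a loss $F_i:\R^M\to\R$ and a data share $m_i>0$, where $\sum_im_i=1$. Put $\tm_d=\sum_{i\in\mathcal C_d}m_i$ and $\hat m_i=m_i/\tm_d$ for $i\in\mathcal C_d$. The cluster losses and the global loss are
\[
\tilde F_d=\sum_{i\in\mathcal C_d}\hat m_iF_i,\qquad F=\sum_{d\in\cD}\tm_d\tilde F_d .
\]
Training starts at $y_0=0$, and $F(y_0)-\inf F\le\Delta$. For a set $\cA$ of servers we call $\tm(\cA)=\sum_{d\in\cA}\tm_d$ its mass, and we use the same notation for other weights.

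As in \cite{sun}, one \emph{iteration} belongs to one active server $d$. Each client $i\in\mathcal C_d$ evaluates at most $\tau_i\ge1$ stochastic gradients, where $\tau_i$ reflects its speed and the deadline. Server $d$ then exchanges messages with its neighbors. We charge a full iteration even when a server only relays a message.

If all clients of $d$ work at the same model $y$, the $\hat m_i$-weighted mean of their average gradients estimates $\nabla\tilde F_d(y)$. We call it a \emph{cluster gradient}. When each stochastic gradient has variance at most $\sigma^2$, the variance of a cluster gradient is at most $\sigma_d^2$, where
\[
\sigma_d^2=\sigma^2\sum_{i\in\mathcal C_d}\frac{\hat m_i^2}{\tau_i},\qquad \bs=\sum_{d\in\cD}\tm_d\sigma_d .
\]

A \emph{plan} consists of a positive probability vector $\nu$ on $\cD$ and a rooted tree $\cT$ with vertex set $\cD$. Tree edges are realized by shortest paths of the graph. Let $\cT_d$ contain $d$ and its descendants. Let $\ell_d$ be the distance from $d$ to its parent, with $\ell_d=1$ at the root. The \emph{network cost} is
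\begin{equation}\label{eq:Gamma}
\Gamma=\min_{\nu,\cT}\ \sum_{d\in\cD}\ell_d\sqrt{\omega(\cT_d)},\qquad \omega_d=\frac{\tm_d^2}{\nu_d}.
\end{equation}
For $\nu=\tm$, each hop costs the square root of the data share that it carries. We fix a minimizing plan. Any other plan may be used, with its own cost in place of $\Gamma$. Lemma~\ref{lem:geo} constructs good plans in polynomial time.

\section{On-Demand Training in SD-FEEL}\label{sec:alg}
The root keeps a model $y_t$ and a gradient estimate $g_t$ for steps $t=0,\dots,T-1$. It corrects the estimate by frequent short tours of the network and occasional long ones. The \emph{level} of a step $t\ge1$ is the largest $s$ such that $2^s$ divides $t$, and we write $t'=t-2^s$. A parameter $B>0$ controls the amount of local work. A step of level $s$ has three parts.

\subsubsection{Cluster Sampling}
Let $W=\omega(\cD)$, which is at least $1$ by the Cauchy--Schwarz inequality. Cut $[0,1)$ into intervals $I_d$ of length $\omega_d/W$, arranged in depth-first order of $\cT$. Each $\cT_d$ then occupies an interval. Put
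\[
n_s=4^s\lceil W\rceil,\qquad h=\lceil\log_2(1+\log_2T)\rceil .
\]
Generation $0$ consists of the $n_s$ equal cells of $[0,1)$. For $k=1,\dots,h$, each member of generation $k-1$ picks two of its $16$ equal subcells, uniformly and with replacement. These picks, counted with multiplicity, form generation $k$. Finally, one uniform point is drawn in each member of generation $h$. All choices are independent.

Let $\alpha_d$ be the fraction of the $n_s2^h$ points that fall in $I_d$, divided by $|I_d|$. Then $\E\alpha_d=1$. Server $d$ is \emph{selected} if $\alpha_d>0$. Branching adds points, which reduces variance, and places them close together, which keeps the tour short.

\subsubsection{Intra-cluster Aggregation}
A selected server $d$ averages
\begin{equation}\label{eq:rep}
B_d=\big\lceil 2^{s/2}B\,\alpha_d\tm_d\sigma_d/\bs\big\rceil
\end{equation}
cluster gradients at $y_t$, and equally many at $y_{t'}$, all from fresh samples. Let $\hat v_d$ be the first average minus the second.

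\subsubsection{Inter-cluster Aggregation}
A token makes a depth-first tour of the smallest subtree of $\cT$ that contains the root and the selected servers. Besides its itinerary and the scalars $\alpha_d$, it carries three vectors: $y_t$, $y_{t'}$ and a running sum. When it returns, the root sets
\begin{equation}\label{eq:upd}
g_t=g_{t'}+\sum_{d:\,\alpha_d>0}\tm_d\alpha_d\hat v_d,\qquad y_{t+1}=y_t-\eta g_t .
\end{equation}

At step $0$ the token instead tours a spanning tree of the graph. Each server averages $\lceil B\tm_d\sigma_d/\bs\rceil$ cluster gradients at $y_0$, and $g_0$ is the $\tm$-weighted sum of these averages. The cluster samples do not depend on any gradient, so the root can draw them and count the required iterations in advance. Algorithm~\ref{alg} gives the whole procedure.

\begin{algorithm}[t]
\caption{On-Demand Training for SD-FEEL}\label{alg}
\KwIn{budget $K$, plan $(\nu,\cT)$, parameters $T,B,\eta$}
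Draw the cluster samples of steps $1,\dots,T-1$ independently; redraw all of them until the run needs at most $K$ iterations\;
Collect $g_0$ and set $y_1=y_0-\eta g_0$\;
\For{$t=1,\dots,T-1$}{
Send the token to the servers selected for step $t$\;
Each selected server forms $\hat v_d$ using \eqref{eq:rep}\;
Compute $g_t$ and $y_{t+1}$ by \eqref{eq:upd}\;
}
\KwOut{$\hat y$, drawn uniformly from $y_0,\dots,y_{T-1}$}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
The following conditions are those of \cite{sun}. Part (iii) is not used in this section. It only restricts the instances available to our lower bound.

\begin{assumption}\label{ass}
For every client $i$:
(i) $\nabla F_i$ is $L$-Lipschitz;
(ii) each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$, where $\sigma>0$;
(iii) $\|\nabla F_i(w)-\nabla F(w)\|\le\kappa$ for all $w$.
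\end{assumption}

Lemmas~\ref{lem:var}--\ref{lem:err} concern the algorithm without the redrawing. For a family of vectors $v=(v_d)_{d\in\cD}$ and a sample of level $s$, define the positive semidefinite quadratic form
\[
Q_s(v)=\E\Big\|\sum_d\tm_d(\alpha_d-1)v_d\Big\|^2 .
\]
We first show that the sampling errors of all levels together have a bound that does not depend on the number of levels.

\begin{lemma}\label{lem:var}
$\sum_{0\le s\le\log_2T}4^sQ_s(v)\le3\sum_d\nu_d\|v_d\|^2$.
\end{lemma}
\begin{proof}
Let $\mathsf v$ be the function on $[0,1)$ that equals $\tm_dv_d/|I_d|$ on $I_d$. Its integral is $\sum_d\tm_dv_d$, its mean over the sampled points is $\sum_d\tm_d\alpha_dv_d$, and
\[
\|\mathsf v\|_{2}^2=W\sum_d\nu_d\|v_d\|^2 .
\]
Let $P_j$ be the orthogonal projection of $L^2[0,1)$ that averages over each of $n_j$ equal cells. The ranges of the $P_j$ are nested.

Let $X_k$ be the average, over generation $k$, of the cell means of $\mathsf v$. This is a martingale with $X_0=\int\mathsf v$. The increment $X_k-X_{k-1}$ averages $n_s2^k$ conditionally independent centered terms, each the mean on a cell minus the mean on its parent. A uniformly chosen member of generation $k$ is uniform among all $n_s16^k=n_{s+2k}$ cells. The final draw of points is one more increment of the same kind. Hence
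\begin{align*}
n_sQ_s(v)={}&\sum_{k=1}^h2^{-k}\|P_{s+2k}\mathsf v-P_{s+2k-2}\mathsf v\|_2^2\\
&+2^{-h}\|\mathsf v-P_{s+2h}\mathsf v\|_2^2 .
\end{align*}
Fix $k$. For even $s$, the differences $P_{s+2k}-P_{s+2k-2}$ project onto mutually orthogonal subspaces, and the same holds for odd $s$. The corresponding squared norms therefore sum over $s$ to at most $2\|\mathsf v\|_2^2$. There are at most $2^h$ levels, so the last terms sum to at most $\|\mathsf v\|_2^2$. Thus $\sum_sn_sQ_s(v)\le3\|\mathsf v\|_2^2$, and $n_s\ge4^sW$ finishes the proof.
\end{proof}

The next lemma bounds the cost of the tours.

\begin{lemma}\label{lem:cost}
The expected number of iterations is at most $3D+T(200\Gamma+8B)$.
\end{lemma}
\begin{proof}
Let $\pi_{s,d}$ be the probability that a sample of level $s$ selects a server of $\cT_d$. This subtree occupies an interval of length $\lambda=\omega(\cT_d)/W$. With $x=n_s\lambda$, we claim that
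\begin{equation}\label{eq:hit}
\pi_{s,d}\le\min\{1,16x^{3/4}\}.
\end{equation}
We may assume $x\le1$. Let $k\le h$ be the largest integer with $16^kx\le1$. If $k=h$, the expected number of points in the interval is $2^hx\le x^{3/4}$. If $k<h$, the interval meets at most two of the $n_s16^k$ equal cells. Each of them belongs to generation $k$ with probability at most $8^{-k}<(16x)^{3/4}=8x^{3/4}$. This proves \eqref{eq:hit}.

The numbers $x_s=2^s\sqrt{n_0\lambda}$ double with $s$. Splitting the following sum at $x_s=16^{-2/3}$ gives two geometric series:
\begin{align*}
\sum_s2^{-s}\pi_{s,d}&\le\sqrt{n_0\lambda}\sum_s\min\{x_s^{-1},16\sqrt{x_s}\}\\
&\le35\sqrt{n_0\lambda}\le50\sqrt{\omega(\cT_d)},
\end{align*}
where the last inequality uses $n_0\le2W$.

In expectation, a step of level $s$ spends at most $2\sum_d\ell_d\pi_{s,d}$ iterations on relaying. By \eqref{eq:rep} and $\E\alpha_d=1$, it spends at most $2\sum_d\pi_{s,d}+2^{1+s/2}B$ on gradients. At most $T2^{-s}$ steps have level $s$. The steps $t\ge1$ therefore cost at most $T(200\Gamma+7B)$ in expectation. Step $0$ costs at most $3D+B$.
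\end{proof}

It remains to control the error $e_t=g_t-\nabla F(y_t)$.

\begin{lemma}\label{lem:err}
Under Assumption~\ref{ass}(i) and (ii),
\[
\sum_{t<T}\E\|e_t\|^2\le3L^2\eta^2\sum_{t<T}\E\|g_t\|^2+\frac{8T\bs^2}{B}.
\]
\end{lemma}
\begin{proof}
Put $\zeta_0=e_0$ and $\zeta_u=e_u-e_{u'}$ for $u\ge1$. These are martingale differences, and $\E\|\zeta_0\|^2\le\bs^2/B$. By orthogonality, $\E\|e_t\|^2$ is the sum of $\E\|\zeta_u\|^2$ over the chain $u=t,t',t'',\dots,0$. The positive members of a chain have distinct levels. A step $u$ of level $s$ lies in the chain of $t$ exactly when $u\le t<u+2^s$.

Let $u$ have level $s$. The gradient noise contributes at most
\[
\E\sum_{d:\,\alpha_d>0}\frac{2(\tm_d\alpha_d\sigma_d)^2}{B_d}\le\frac{2\bs^2}{2^{s/2}B}
\]
to $\E\|\zeta_u\|^2$. Along any chain, these contributions and that of $\zeta_0$ total at most $8\bs^2/B$.

For the sampling error, let $v^{(j)}_d=\nabla\tilde F_d(y_{j+1})-\nabla\tilde F_d(y_j)$, so that $\|v_d^{(j)}\|\le L\eta\|g_j\|$. The sample of step $u$ is independent of $y_0,\dots,y_u$. By convexity of $Q_s$, it contributes
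\[
\E\,Q_s\Big(\sum_{j=u'}^{u-1}v^{(j)}\Big)\le2^s\sum_{j=u'}^{u-1}\E\,Q_s(v^{(j)}).
\]
This is counted in at most $2^s$ chains, and the ranges $[u',u)$ of one level are disjoint. The total is thus at most $\sum_{j<T}\sum_s4^s\E\,Q_s(v^{(j)})$. Apply Lemma~\ref{lem:var} to each $v^{(j)}$.
\end{proof}

The three lemmas yield the main result.

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass}(i) and (ii) hold, and let $K\ge12D$. Run Algorithm~\ref{alg} with $\eta=1/(3L)$,
\[
T=\Big\lfloor\min\Big\{\frac{K}{1600\,\Gamma},\frac{\sqrt{KL\Delta}}{8\bs}\Big\}\Big\rfloor,\qquad B=\frac{K}{64T},
\]
or return $y_0$ if $T=0$. At most $K$ iterations are used, and for an absolute constant $c$,
\begin{equation}\label{eq:main}
\E\|\nabla F(\hat y)\|^2\le c\left(\frac{\Gamma L\Delta}{K}+\bs\sqrt{\frac{L\Delta}{K}}\right).
\end{equation}
\end{theorem}
\begin{proof}
If $T=0$, the claim follows from $\|\nabla F(y_0)\|^2\le2L\Delta$. Let $T\ge1$, and first omit the redrawing. Smoothness gives
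\begin{align*}
F(y_{t+1})\le{}&F(y_t)-\tfrac\eta2\|\nabla F(y_t)\|^2\\
&-\tfrac\eta2(1-L\eta)\|g_t\|^2+\tfrac\eta2\|e_t\|^2 .
\end{align*}
Sum over $t$ and use Lemma~\ref{lem:err}. Since $3L^2\eta^2\le1-L\eta$,
\begin{equation}\label{eq:avg}
\frac1T\sum_{t<T}\E\|\nabla F(y_t)\|^2\le\frac{6L\Delta}{T}+\frac{8\bs^2}{B}.
\end{equation}
By Lemma~\ref{lem:cost}, the expected cost is at most $K/4+K/8+K/8=K/2$. By Markov's inequality, redrawing conditions on an event of probability at least $1/2$, so it at most doubles the bound \eqref{eq:avg}. Finally, $T$ is at least half of the minimum that defines it. Substitution gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
The analysis in \cite{sun} rests on its recursion (11), in which all $D$ clusters supply gradients at every step. We therefore equate $K'$ of those steps with $K=DK'$ iterations. This reading is necessary. With only one cluster per step, the noise term of \cite[Theorem~1]{sun} in a balanced system would lie below the lower bound of \cite{arjevani} by a factor of order $\sqrt D$.

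For every admissible learning rate, the bound of \cite{sun}, with the loss decrease replaced by $\Delta$, has order at least
\[
\frac{H^2L\Delta}{K'}+H\sigma\sqrt{\frac{L\Delta}{K'}\sum_i\frac{m_i^2}{\tau_{\min}}},
\]
and it has further terms in $\delta_{\max}$ and $\kappa$. Since $\bs^2\le D\sigma^2\sum_im_i^2/\tau_i$, the bound \eqref{eq:main} has order at most
\[
\frac{\Gamma}{D}\cdot\frac{L\Delta}{K'}+\sigma\sqrt{\frac{L\Delta}{K'}\sum_i\frac{m_i^2}{\tau_i}} .
\]
The factors of $H$ and the further terms disappear. By Lemma~\ref{lem:geo} below, $\Gamma/D$ is always bounded and can be $O(D^{-1/2})$.
\end{remark}

\begin{remark}
The noise term dominates \eqref{eq:main} once $K\ge\Gamma^2L\Delta/\bs^2$. For a method with coefficient $D$, this takes $D^2L\Delta/\bs^2$ iterations. When $\Gamma=O(\sqrt D)$, this threshold is smaller by a factor of order $D$.
\end{remark}

\section{Optimality Results}\label{sec:opt}
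\subsection{Lower Bound}
We allow every randomized algorithm that fits Section~\ref{sec:model}. Query points may be chosen adaptively within an iteration, so local SGD is included. In an exchange, the active server and its neighbors may pool everything they know. The choice of the next active server is public. Both this choice and the final output may depend on all observations made anywhere in the network.

Consider $b\ge2$ sets of servers, each of mass at least $\mu$, at pairwise distance at least $r>0$. The \emph{separation constant} is
\begin{equation}\label{eq:gamma}
\gamma=\max\ r\mu b^{3/2}
\end{equation}
over all such families. Fix a maximizing family $\cA_1,\dots,\cA_b$, and put $A=1/(\mu\sqrt b)$. Open balls of radius $r/2$ around one server of each set are disjoint, and each contains at least $r/2$ servers. Hence $br\le2D$. Together with $\mu b\le1$, this gives
\begin{equation}\label{eq:A}
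\sqrt b\le A=br/\gamma\le2D/\gamma .
\end{equation}

We build a chain of $J$ blocks, each with one coordinate per set. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi(u)=\chi(4u-1)$, $\psi(u)=\chi(10u-5)$ and $\Psi(u)=\chi(10u-7)$. For $z\in\R^{Jb}$ and $1\le j\le J$, define $p_0=1$ and
\begin{gather*}
p_j=\frac1b\sum_{a=1}^b\phi(\sqrt b\,z_{j,a}),\qquad q_j=\frac1{\sqrt b}\sum_{a=1}^b\arctan z_{j,a},\\
\theta_j=\Psi(p_{j-1})\Big[1-\chi\Big(\sum_{k\ge j}\psi(p_k)\Big)\Big].
\end{gather*}
Thus $p_j$ measures the completed fraction of block $j$, and $\theta_j$ marks the block in progress. Let $q_{j,d}=\arctan(z_{j,a})/(\tm(\cA_a)\sqrt b)$ if $d\in\cA_a$, and $q_{j,d}=0$ if $d$ lies in none of the sets. Put
\[
U=\sum_{j=1}^J\Psi(p_{j-1})(1+q_j),\quad U_d=U+\sum_{j=1}^J\theta_j(q_{j,d}-q_j).
\]
Let $V\in\R^{M\times Jb}$ have orthonormal columns $V_{j,a}$. Let $\rho(x)=(1-\chi(\|x\|^2/R^2-1))\,x$, and define
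\[
f_d(x)=\tfrac12\|x\|^2-U_d(V^\top\rho(x)).
\]
Define $f$ in the same way from $U$. Since $\sum_d\tm_dq_{j,d}=q_j$, we have $\sum_d\tm_df_d=f$.

\begin{lemma}\label{lem:hard}
There are an absolute constant $c_2$ and a radius $R$, independent of $M$ and $V$, with the following properties.
\begin{enumerate}
\item[(a)] Each $f_d$ is $c_2A$-smooth, $\|\nabla f_d-\nabla f\|\le c_2A$, and $f(0)-\inf f\le3J/2$.
\item[(b)] If $\|\nabla f(x)\|\le1/10$, then $p_J(V^\top\rho(x))>0$.
\item[(c)] Form $U_d^{(j)}$ from $U_d$ by replacing $p_k$ with $0$ for all $k\ge j$. It depends only on the blocks before $j$ and, if $d\in\cA_a$, on $z_{j,a}$. Moreover, $\nabla U_d^{(j)}=\nabla U_d$ wherever $p_k\le1/2$ for all $k\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Hessians are measured in operator norm. The gradient and Hessian of $p_j$ are $O(1)$. By \eqref{eq:A}, the values, gradients and Hessians of $q_j$ and $q_{j,d}$ are $O(A)$. Each term of $U$ involves at most two consecutive blocks, so $\nabla^2U=O(A)$.

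The sum $S=\sum_{k\ge j}\psi(p_k)$ has a block-diagonal Hessian of norm $O(1)$. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, and so $\|\nabla S\|^2=O(S)$. The derivatives of $\chi$ vanish for $S\ge1$. Hence $\theta_j$ has gradient and Hessian $O(1)$. On the support of $\theta_j$ we have $p_{j-1}\ge0.7$ and $p_k\le0.6$ for all $k\ge j$, so these supports are pairwise disjoint. It follows that $U_d-U$ has gradient and Hessian $O(A)$.

The gradients of $U$ and $U_d$ are bounded by some $G$ that does not depend on $M$ or $R$. The first two derivatives of $\rho$ are $O(1)$ and $O(1/R)$. Take $R$ to be a large multiple of $G+1$. The chain rule then gives the first two claims, and also $\|\nabla f(x)\|>1$ for $\|x\|\ge R$. For the third claim, use $f(0)\le0$, $\|\rho(x)\|\le\|x\|$ and
\[
U(z)\le\sum_j(1+\|z_j\|)\le\tfrac32J+\tfrac12\|z\|^2 .
\]

(b) By the proof of (a), $\|x\|<R$, so $\rho$ is the identity near $x$. With $z=V^\top x$ and $\delta=V^\top\nabla f(x)$, we have $\|\delta\|\le1/10$ and
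\[
\delta_{j,a}=z_{j,a}-\frac{\Psi(p_{j-1})}{\sqrt b\,(1+z_{j,a}^2)}-E_{j,a}.
\]
Here $E_{J,a}=0$, and for $j<J$,
\[
E_{j,a}=\Psi'(p_j)(1+q_{j+1})\phi'(\sqrt b\,z_{j,a})/\sqrt b .
\]
If $E_{j,a}\ge0$ for all $a$, then $z_{j,a}\ge\delta_{j,a}$ for all $a$, and hence $q_j\ge-\|\delta\|>-1$. Backward induction on $j$ shows that every $E_{j,a}$ is nonnegative.

Now suppose $\Psi(p_{j-1})=1$, which is true for $j=1$. If $z_{j,a}\le1/(2\sqrt b)$, then $\delta_{j,a}\le-1/(4\sqrt b)$. This is immediate for $z_{j,a}<-1/2$, and otherwise follows from $1/(1+z_{j,a}^2)\ge0.8$. Since $\|\delta\|\le1/10$, there are at most $0.16\,b$ such indices $a$. Hence $p_j\ge0.84$ and $\Psi(p_j)=1$. Forward induction gives $p_J\ge0.84$.

(c) After the replacement, the terms with index above $j$ vanish. Also $\theta_j$ becomes $\Psi(p_{j-1})$, so the two occurrences of $q_j$ cancel. The gradients agree because $\psi$, $\Psi$ and their derivatives vanish on $(-\infty,1/2]$.
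\end{proof}

Let $\underline\sigma^2=\sigma^2/\max_d\sum_{i\in\mathcal C_d}\tau_i$. This equals $\bs^2$ when the clusters have equal sizes and the clients have equal $m_i$ and equal $\tau_i$.

\begin{theorem}\label{thm:low}
There are absolute constants $c_0,c_1>0$ such that the following holds for every connected graph, all data shares and all $\tau_i$. Suppose that
\begin{equation}\label{eq:regime}
\min\{L\Delta/\epsilon^2,\ \kappa/\epsilon\}\ge c_0D/\gamma .
\end{equation}
If an algorithm uses at most $K$ iterations and ensures $\E\|\nabla F(\hat y)\|^2\le\epsilon^2$ on all instances of all dimensions satisfying Assumption~\ref{ass}, then
\begin{equation}\label{eq:low}
K\ge c_1\left(\frac{\gamma L\Delta}{\epsilon^2}+\frac{\underline\sigma^2L\Delta}{\epsilon^4}\right).
\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda=20c_2A\epsilon/L$ and $J=\lfloor L\Delta/(600c_2A\epsilon^2)\rfloor$. Give every client of server $d$ the loss $20\epsilon\lambda f_d(w/\lambda)$, with exact gradients. For large $c_0$, Lemma~\ref{lem:hard}(a), \eqref{eq:A} and \eqref{eq:regime} show that Assumption~\ref{ass} holds, that the initial gap is at most $\Delta$, and that $J\ge2$. We work in the variable $x=w/\lambda$ and draw $V$ uniformly at random. Suppose that $K<(J-1)br/16$.

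\emph{Phases.} Fix a sequence of active servers. We divide it into phases, using lists $\cK_d\subseteq\{1,\dots,b\}$ that start empty. When $d$ becomes active, add $a$ to $\cK_d$ if $d\in\cA_a$. If now $|\cK_d|>b/2$, a new phase begins with this iteration: empty all lists, and again add $a$ to $\cK_d$ if $d\in\cA_a$. At the exchange, replace the lists of $d$ and its neighbors by their union. The active server thus has $|\cK_d|\le b/2$ whenever its clients make queries.

Take a completed phase. Let $\mathcal U$ contain its active servers and the server that begins the next phase. Join two members of $\mathcal U$ if they are within two hops. An index $a$ first enters a list at an active member of $\cA_a$. It passes from one active server to a later one only if their closed neighborhoods meet. So one component of $\mathcal U$ contains representatives of more than $b/2$ sets, and in particular of at least two.

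From each representative, follow a simple path in this component to another one. The first $\lceil r/4\rceil$ vertices lie at distance less than $r/2$ from the start, so these initial segments are disjoint. Hence $|\mathcal U|\ge\max\{2,br/8\}$, and the phase has at least $|\mathcal U|-1\ge br/16$ iterations. Consequently, phase $J$ is never reached.

\emph{Information.} Fix also the algorithm's random seed. Consider the modified run in which the queries of phase $j$ are answered with $U_d^{(j)}$ in place of $U_d$. By Lemma~\ref{lem:hard}(c) and induction, everything held in cluster $d$ during phase $j$ is determined by the blocks of $V$ before $j$ and the columns $V_{j,a}$ with $a\in\cK_d$. The output is determined by the first $J-1$ blocks.

Let $x$ be a query point or the output, and condition on the columns just listed for it. Every other column $V_{k,a}$ is uniform on a sphere in a subspace of dimension at least $M-Jb$. Since $\|\rho(x)\|^2\le2R^2$, Chebyshev's inequality gives
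\[
\Pr\Big(|\langle V_{k,a},\rho(x)\rangle|>\frac1{4\sqrt b}\Big)\le\frac{32bR^2}{M-Jb}.
\]
Take a union bound over all columns, all queries and outputs, and all sequences of at most $K$ active servers. Their number does not depend on $M$. For large $M$, none of these events occurs with probability at least $1/2$.

In that case, every query of phase $j$ has $p_j\le|\cK_d|/b\le1/2$ and $p_k=0$ for $k>j$. By Lemma~\ref{lem:hard}(c), the modified and true runs coincide. This holds for every sequence of active servers, including the one the algorithm chooses. The output has $p_J=0$, so $\|\nabla F(\hat y)\|>2\epsilon$ by Lemma~\ref{lem:hard}(b). Averaging over the seed and $V$, we find a fixed $V$ with $\E\|\nabla F(\hat y)\|^2\ge2\epsilon^2$, a contradiction. Therefore $K\ge(J-1)br/16$. Since $br/A=\gamma$, this is $\Omega(\gamma L\Delta/\epsilon^2)$.

\emph{Noise.} We use the bounded-variance lower bound of Arjevani et al.\ \cite{arjevani}. It states that, if $L\Delta/\epsilon^2$ exceeds an absolute constant, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ unbiased gradients of variance at most $\sigma^2$ to ensure $\E\|\nabla F(\hat y)\|\le\epsilon$ on all $L$-smooth functions with initial gap at most $\Delta$. Give the same such function and oracle to all clients, so that (iii) holds trivially. In $K$ iterations, at most $K\sigma^2/\underline\sigma^2$ gradients are drawn. This gives the second term of \eqref{eq:low}.
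\end{proof}

\subsection{Comparison of the Bounds}
Let $\vol(r)$ be the smallest number of servers in an open ball of radius $r$.

\begin{lemma}\label{lem:geo}
For every connected graph and all data shares,
\begin{align}
\Gamma&\le1+\sum_{j\ge0:\ 2^j\le\diam}2^{j+1}\sqrt{D/\vol(2^{j-1})},\label{eq:nets}\\
\Gamma&=O(1+\gamma\log^5D).\label{eq:match}
\end{align}
In particular, $\Gamma=O(\sqrt{D\cdot\diam})=O(D)$.
\end{lemma}
\begin{proof}
For \eqref{eq:nets}, take $\nu=\tm$. Let $N_0=\cD$, and let $N_{j+1}$ be a maximal subset of $N_j$ with pairwise distances at least $2^{j+1}$. Attach each $d\in N_j\setminus N_{j+1}$ to a member of $N_{j+1}$ at distance less than $2^{j+1}$. For fixed $j$, the subtrees of these servers are disjoint. By the Cauchy--Schwarz inequality, they contribute at most $2^{j+1}\sqrt{|N_j|}$ to \eqref{eq:Gamma}. The open balls of radius $2^{j-1}$ around members of $N_j$ are disjoint, so $|N_j|\le D/\vol(2^{j-1})$. Also $|N_j|=1$ once $2^j>\diam$. This proves \eqref{eq:nets}. The last claim follows from $\vol(r)\ge r$ for $r\le\diam$.

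For \eqref{eq:match}, first take any tree. Put
\[
Z=\sum_d(\ell_d\tm(\cT_d))^{2/3},\qquad \beta_d=(\ell_d\tm(\cT_d))^{2/3}/Z .
\]
Then $\nu_k=\tm_k\sum_{d:\,k\in\cT_d}\beta_d/\tm(\cT_d)$ defines a probability vector with $\omega(\cT_d)\le\tm(\cT_d)^2/\beta_d$. Hence $\Gamma\le Z^{3/2}$, and it suffices to find a tree with small $Z$.

Let $\Lambda=4\log_2D+5$. We build nested partitions whose cells at stage $j$ have diameter at most $\Lambda^j$ in the graph metric. Stage $0$ consists of singletons. Call two cells of stage $j$ adjacent if their distance is at most $\Lambda^j$. Start from the heaviest unused cell, and add layers of adjacent unused cells until a layer, possibly empty, at most doubles the mass. The union, including that layer, becomes a cell of stage $j+1$. The union without that layer is its \emph{core}. Repeat until all cells are used.

At most $\log_2D$ layers can more than double the mass. Two servers of a new cell are thus linked through at most $2\log_2D+3$ old cells and $2\log_2D+2$ gaps, so its diameter is at most $\Lambda^{j+1}$. Each core holds at least half the mass of its cell, and distinct cores are more than $\Lambda^j$ apart. Once $\Lambda^j\ge D$, the next stage has a single cell, so there are $O(\log D)$ stages.

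Apply \eqref{eq:gamma} to the cores of the $b\ge2$ heaviest cells of stage $j$, or to the singletons themselves if $j=0$. It shows that the $b$-th heaviest cell has mass at most $2\gamma\Lambda^{1-j}b^{-3/2}$.

Let a singleton be its own leader, and let each larger cell inherit the leader of its heaviest subcell, with ties broken consistently. Attach the leaders of the other subcells to that leader. For each non-root server $d$, the subtree $\cT_d$ is then a distinct cell of some stage $j$ and some rank $b\ge2$, and $\ell_d\le\Lambda^{j+1}$. Therefore
\[
Z\le1+O(\log D)\,(2\gamma\Lambda^2)^{2/3}\sum_{b=2}^D\frac1b ,
\]
which gives \eqref{eq:match}.
\end{proof}

\begin{remark}
Suppose that no cluster holds more than half of the data. Then two disjoint sets of servers have mass at least $1/4$ each, so $\gamma\ge1/2$. Under \eqref{eq:regime}, Theorem~\ref{thm:up} and \eqref{eq:match} give accuracy $\epsilon$ with
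\[
K=O\left(\frac{\gamma L\Delta\log^5D}{\epsilon^2}+\frac{\bs^2L\Delta}{\epsilon^4}\right).
\]
The first term matches \eqref{eq:low} up to $\log^5D$ on every graph. The second matches up to a constant whenever $\bs=O(\underline\sigma)$. This also bears on the choice of deadlines, which \cite{sun} left open. Once they are long enough that $\bs^2\le\gamma\epsilon^2$, no amount of further local training can reduce the worst-case $K$ by more than a polylogarithmic factor.
\end{remark}

\begin{table}[t]
\centering
\caption{Order of the coefficient of $L\Delta/K$ for equal cluster shares. The second column is $\sqrt{D\cdot\diam}$, for exact gradients and shortest-path routing.}\label{tab}
\begin{tabular}{lccc}
\hline
Topology & Routed PAGE & Theorem~\ref{thm:up} & Theorem~\ref{thm:low}\\
\hline
Ring & $D$ & $D$ & $D$\\
Planar grid & $D^{3/4}$ & $\sqrt D\log D$ & $\sqrt D$\\
Cubic grid & $D^{2/3}$ & $\sqrt D$ & $\sqrt D$\\
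Sparse expander & $\sqrt{D\log D}$ & $\sqrt D$ & $\sqrt D$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Let $\tm_d=1/D$. Singletons in \eqref{eq:gamma} give $\gamma\ge\sqrt D$ on every graph. If $\vol(r)=\Omega(r^q)$ for $r\le\diam$, then \eqref{eq:nets} gives $\Gamma=O(\sqrt D)$ for $q>2$ and $\Gamma=O(\sqrt D\log D)$ for $q=2$. On a ring, two opposite arcs give $\gamma=\Omega(D)$. These facts yield Table~\ref{tab}. Up to a logarithm, a planar grid of servers is as good as a complete graph, whereas on a ring no algorithm improves on the coefficient $D$.
\end{remark}

\section{Conclusions}\label{sec:end}
We replaced the dependence on staleness, mixing and data dissimilarity in the convergence bound of SD-FEEL by a single network cost, and showed that this cost is nearly optimal on every graph. Some gaps remain. The bounds differ by $\log D$ on planar grids and by at most $\log^5D$ in general. The noise terms need not match for unbalanced clusters, and the lower bound does not cover nearly identical data, where \eqref{eq:regime} fails. It is also open whether one algorithm can minimize both the number of iterations and the wall-clock time.

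\end{document}
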